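\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ym}{\bar{Y}}

\title{How Irregular Is the Narrowest-Over-Threshold Solution Path?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Narrowest-Over-Threshold (NOT) method selects its change-points from a path of segmentations indexed by a threshold. These segmentations are not nested, and a higher threshold can give more change-points. We determine how many more. For the CUSUM contrast on all intervals of a series of length $T$, multiplying the threshold by at least $1+\epsilon$, where $\epsilon\le1$, can multiply the number of detections by a factor of order $\min(1/\epsilon,\sqrt T)$, and by no more. Multiplying it by a large enough absolute constant never increases that number.

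The reason is that, for every data vector, the NOT count lies between two values of one monotone function, the size of the most parsimonious segmentation compatible with the data. It follows that NOT produces no spurious jumps, whatever the spacings and sizes of the true ones. For kinks and other polynomial features the comparison holds up to a constant factor, which cannot be removed.

On seeded intervals, the estimated locations can undergo order $T^2$ changes along the path. We nevertheless compute the information criterion of every model on the path in worst-case time $O(T\log T)$. The previous bound was $O(T^2\log T)$.

\medskip
\noindent\textbf{keywords}: Break-point detection, knots, multiscale methods, seeded intervals, solution path.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{Eq:model}
Y_t=f_t+\varepsilon_t,\qquad t=1,\ldots,T,
\end{equation}
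where $\varepsilon_t$ is noise and $f_t$ is polynomial between unknown change-points. The Narrowest-Over-Threshold method of \citet{BCF} looks for a single change-point in each of many intervals. Among the intervals whose contrast exceeds a threshold $\zeta$, it takes the shortest, splits the data at the best point of that interval, and continues on both sides. Varying $\zeta$ gives the \emph{solution path}, from which a model is chosen by the strengthened Schwarz Information Criterion (sSIC).

For Wild Binary Segmentation \citep{F14}, the corresponding path is nested. For NOT it is not. \citet[Section 2.4]{KBLM} point out that raising the threshold may produce more change-points, and that similar thresholds may give different segmentations. To our knowledge, the size of these effects has not been studied. The consistency theory in \citet{BCF} and \citet{KBLM} does not address it. That theory assumes that all change-points are detectable, and analyses thresholds at which every selected interval contains exactly one of them. Along most of the path, this isolation property is not available.

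The irregularity also has a computational price. \citet{BCF} update the segmentation from one threshold to the next, and report running times that are close to linear in experiments. For seeded intervals, \citet[Theorem 2]{KBLM} prove a worst-case bound of $O(T^2\log T)$ for the NOT path, against $O(T\log T)$ for the nested path. They leave open whether the former can be improved.

Our aim is to describe the NOT path for \emph{every} data vector. Write $\hat q(\zeta)$ for the number of detections, and $\nu(\lambda)$ for the smallest number of change-points that leave no contrast above $\lambda$ within any segment. We obtain the following.
\begin{enumerate}
\item For jumps in the mean, $\nu(C\zeta)\le\hat q(\zeta)\le\nu(\zeta/C)$, with no factor in front of $\nu$ (Theorem~\ref{Thm:exact}). This holds whenever the family of intervals contains a half-overlapping dyadic system.
\item With all intervals, the worst-case growth of $\hat q$ when the threshold is multiplied by at least $1+\epsilon$, $\epsilon\le1$, has exact order $\min(1/\epsilon,\sqrt T)$ (Theorem~\ref{Thm:sharp}).
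\item For kinks and polynomial features of any degree, $\nu(C\zeta)\le\hat q(\zeta)\le C\nu(\zeta/C)$, and the extra factor is necessary (Theorem~\ref{Thm:poly} and Proposition~\ref{Prop:kink}).
\item On seeded intervals, explicit updating needs $\Omega(T^2)$ operations in the worst case, but the sSIC of the whole path can be computed exactly in $O(T\log T)$ operations (Proposition~\ref{Prop:domino} and Theorem~\ref{Thm:alg}). This answers the question of \citet{KBLM}.
\end{enumerate}

A simple example shows how the count can move in the wrong direction. Take a row of $m$ spikes, each slightly too low to be detected against its own surroundings, followed by a long stretch at a slightly lower level. A spike is then detectable only in an interval reaching into that stretch. If the rightmost spike is found first, the split separates all the others from the stretch, and NOT stops with one detection. If the spikes are found from left to right, all $m$ are reported. For suitable heights, raising the threshold switches from the first order to the second.

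The quantity $\nu$ belongs to the tradition of fitting the simplest function that satisfies a multiscale constraint \citep{DK,FMS}. Protection against false detections without spacing assumptions is known for procedures designed for that purpose. These include the methods of \citet{FMS}, \citet{VFLR} and \citet{PCV}, which also use finer, scale-dependent thresholds, and the intervals of significance of \citet{F24}. Our first result shows that the unmodified NOT rule has this protection too, although its selected intervals may overlap and may contain many change-points.

Section~\ref{Sec:count} sets up the notation and presents the results on the number of detections. Section~\ref{Sec:comp} treats the locations and the computation of the path. All proofs are in the appendix.

\section{The number of change-points along the path}\label{Sec:count}

\subsection{Setup}

An interval is a set $I=(s,e]=\{s+1,\ldots,e\}$ with integers $0\le s<e\le T$. A real number $x$ \emph{cuts} $I$ if $s<x<e$. An integer $b$ that cuts $I$ divides it into the \emph{sides} $(s,b]$ and $(b,e]$. We write $\Ym_I$ for the mean of $Y$ on $I$.

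Fix $d\ge1$. Let $\Pc$ be the space of polynomials of degree less than $d$, and let $p_I\in\Pc$ be a least squares fit to $Y$ on $I$. For each integer $b$ that cuts $I$, let $V_I^b$ be a linear space of vectors on $I$ with two properties: it contains $\Pc$ and $(t-b)_+^{d-1}$, and each of its elements agrees with an element of $\Pc$ on each side of $b$. Here $(t-b)_+^0=\mathbf 1\{t>b\}$. The \emph{polynomial contrast} $\Cc_I^b(Y)$ is the Euclidean norm of the projection of $Y-p_I$ onto $V_I^b$. Its square is the reduction in the residual sum of squares obtained by allowing a feature at $b$.

This covers all the constant-variance scenarios of \citet{BCF}. For $d=1$ we have their Scenario (S1) and the CUSUM contrast: if the sides are $L$ and $R$, then
\begin{equation}\label{Eq:cusum}
\Cc_I^b(Y)=\sqrt{\frac{|L||R|}{|I|}}\,|\Ym_L-\Ym_R|
=\sqrt{\frac{|L||I|}{|R|}}\,|\Ym_L-\Ym_I|.
\end{equation}
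For $d=2$, the smallest admissible $V_I^b$ gives the kink contrast of (S2), and the largest gives the piecewise-linear contrast of (S3). The piecewise-quadratic Scenario (S5) has $d=3$.

Let $c(I)=\max_b\Cc_I^b(Y)$, with $c(I)=0$ if $|I|=1$, and let $b_I$ be a maximiser, called the \emph{split} of $I$.

\subsection{The NOT algorithm}

Let $\Fc$ be a family of intervals, ordered by increasing length. Ties may be broken in any way that does not depend on the threshold. The NOT recursion with threshold $\zeta$ is equivalent to one scan of $\Fc$ in this order:
\begin{quote}
\emph{accept} $I$ if $c(I)>\zeta$ and $I$ is not cut by the split of a previously accepted interval.
\end{quote}
The accepted splits form the set $\Tc(\zeta)$ of detections, and $\hat q(\zeta)=|\Tc(\zeta)|$.

Let $\Dc$ consist of the intervals $(i2^k,(i+2)2^k]\subseteq(0,T]$ with integers $i,k\ge0$, together with all intervals of length $d+1$. It has $O(T)$ members. When $d=1$ and $T$ is a power of two, it is the seeded family of \citet{KBLM} with decay $1/2$. We call $\Fc$ \emph{rich} if $\Fc\supseteq\Dc$. The family of all intervals is rich, and any random family becomes rich when $\Dc$ is added to it.

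An interval $J$ is \emph{$\lambda$-quiet} if $c(I)\le\lambda$ for all intervals $I\subseteq J$, whether or not they are in $\Fc$. A set $S\subseteq\{1,\ldots,T-1\}$ is a \emph{$\lambda$-quiet segmentation} if its $|S|+1$ segments are $\lambda$-quiet. Define
\[
\nu(\lambda)=\min\{|S|:S\text{ is a $\lambda$-quiet segmentation}\}.
\]
This function is non-increasing, and it depends neither on $\Fc$ nor on the tie-breaking rule. Throughout, $C$ denotes a positive constant that depends only on $d$ and may change between occurrences.

\subsection{Theoretical properties: the piecewise-constant case}

Our first result matches the detections to the points of any sufficiently quiet segmentation.

\begin{Theorem}\label{Thm:exact}
Let $d=1$. There is an absolute constant $C_0$ such that the following holds for every $Y\in\mathbb R^T$, every rich $\Fc$ and every $\zeta>0$. Let $S$ be a $(\zeta/C_0)$-quiet segmentation. Then the points of $S\cup\{0,T\}$ nearest to any detection belong to $S$, and no two detections have a nearest point in common. Moreover,
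\begin{equation}\label{Eq:exact}
\nu(C_0\zeta)\le\hat q(\zeta)\le\nu(\zeta/C_0).
\end{equation}
In particular, $\hat q(\zeta')\le\hat q(\zeta)$ whenever $\zeta'\ge C_0^2\zeta$.
\end{Theorem}

The last inequality holds even if the two runs use different rich families. Next we consider thresholds that are close to each other.

\begin{Theorem}\label{Thm:sharp}
Let $d=1$.
\begin{enumerate}
\item[(a)] For every $Y$, every rich $\Fc$ and all $0<\lambda\le\zeta$,
\[
\hat q(\zeta)\le C\min\Big\{\frac{\zeta}{\zeta-\lambda}\,\nu(\lambda),\ \sqrt{T\nu(\lambda)}\Big\},
\]
where the first term is omitted if $\lambda=\zeta$.
\item[(b)] Let $\Fc$ consist of all intervals. If $m\ge1$ and $T\ge1000m^2$, there is a $Y\in\mathbb R^T$ with
\[
\hat q\Big(1-\frac1{200m}\Big)=1\qquad\text{and}\qquad\hat q(1)=m.
\]
\end{enumerate}
Consequently, for the family of all intervals, uniformly in $T\ge2$ and $0\le\epsilon\le1$,
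\begin{equation}\label{Eq:sharp}
\sup\Big\{\frac{\hat q(\zeta)}{\hat q(\lambda)}:\ Y\in\mathbb R^T,\ \zeta\ge(1+\epsilon)\lambda>0,\ \hat q(\lambda)\ge1\Big\}\asymp\min\Big(\frac1\epsilon,\sqrt T\Big).
\end{equation}
\end{Theorem}

\subsection{Theoretical properties: kinks and other polynomial features}

If an interval contains several kinks, its split can be far from all of them, even without noise \citep[Section 1]{BCF}. Narrow intervals were introduced to avoid this situation; see \citet{F26} for another remedy. The next result shows that the count remains under control when the situation does arise.

\begin{Theorem}\label{Thm:poly}
For every polynomial contrast, every $Y$, every rich $\Fc$ and every $\zeta>0$,
\[
\nu(C\zeta)\le\hat q(\zeta)\le C\,\nu(\zeta/C).
\]
\end{Theorem}

The factor in front of $\nu$ reflects a real difference between jumps and kinks.

\begin{Proposition}\label{Prop:kink}
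For the kink contrast, there are a rich family, a threshold $\zeta>0$ and a noiseless continuous piecewise-linear $Y$ with two kinks, such that $\hat q(\zeta)\ge3$.
\end{Proposition}

\subsection{Statistical consequences}

In model \eqref{Eq:model}, let $f$ agree with an element of $\Pc$ on each $(\tau_{j-1},\tau_j]$, where $0=\tau_0<\cdots<\tau_{q+1}=T$. Put $\Lambda=\max_{I,b}\Cc_I^b(\varepsilon)$. For independent $N(0,1)$ noise, each squared contrast of $\varepsilon$ is chi-squared with at most $d$ degrees of freedom. Gaussian concentration and a union bound then give $\Lambda\le\sqrt d+\sqrt{8\log T}$ with probability at least $1-1/T$. The corollary itself needs no distributional assumption.

\begin{Corollary}\label{Cor:stat}
Let $\Fc$ be rich. The following hold simultaneously for all $\zeta>0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $d=1$ and $\zeta\ge C\Lambda$. Every detection lies in one of the cells $[(\tau_{j-1}+\tau_j)/2,(\tau_j+\tau_{j+1})/2]$, $1\le j\le q$, and each cell contains at most one. In particular, $\hat q(\zeta)\le q$. If the jump $\Delta_j$ at $\tau_j$ satisfies
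\[
\Delta_j^2\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)>C\zeta^2,
\]
then there is a detection within distance $C\zeta^2/\Delta_j^2$ of $\tau_j$.
\item[(b)] If $d=1$ and $\zeta\ge(1+\epsilon)\Lambda$, then $\hat q(\zeta)\le C(1+1/\epsilon)q$.
\item[(c)] For any polynomial contrast, if $\zeta\ge C\Lambda$, then $\hat q(\zeta)\le Cq$.
\end{enumerate}
\end{Corollary}

The first assertion of (a) is the ``no spurious change-point'' property of \citet{VFLR}. In contrast to Theorem 1 of \citet{BCF}, any number of change-points may be undetectable, and the threshold has no upper limit. Since the statement is simultaneous in $\zeta$, it also applies to any data-driven threshold above $C\Lambda$. We have not optimised the constants, and the proof gives a large value of $C_0$. Part (b) covers thresholds only slightly above the noise level.

\section{Computing the solution path}\label{Sec:comp}

\subsection{The cost of explicit updating}

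The locations are much less stable than their number.

\begin{Proposition}\label{Prop:domino}
Let $d=1$ and $\Fc=\Dc$, with ties in length broken from left to right. For every sufficiently large even $T$, there are a $Y\in\mathbb R^T$ and thresholds $\zeta_1<\zeta_2<\cdots$ such that
\[
\sum_i|\Tc(\zeta_i)\,\triangle\,\Tc(\zeta_{i+1})|\ge T^2/C.
\]
\end{Proposition}

Any algorithm that inserts and deletes the detections one by one along the path, as Algorithm 2 of \citet{BCF} does, therefore takes at least quadratic time in the worst case.

\subsection{Computational complexity}

The \emph{class} of an interval $I$ is $\lfloor\log_2|I|\rfloor$. A family is \emph{$w$-sparse} if every real number cuts at most $w$ of its members of each class. The family $\Dc$ is $(d+3)$-sparse. The seeded intervals of \citet{KBLM} are $w$-sparse for a $w$ that depends only on the decay parameter. We count operations on real numbers at unit cost.

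\begin{Theorem}\label{Thm:alg}
Fix $w$, and let $\Fc$ be $w$-sparse. In each of the Scenarios (S1)--(S5) of \citet{BCF}, and for every $Y$, the number of detections and the maximised Gaussian likelihood of $\Tc(\zeta)$ can be computed for all $\zeta\ge0$ with $O(T\log T)$ operations and $O(T)$ memory in total. The model on the path that minimises the sSIC can be found within the same bounds.
\end{Theorem}

This includes the continuous fit in (S2) and the changing variance in (S4). For seeded intervals, $T\log T$ is already the order of the number of contrasts, so the whole path costs the same order as a single threshold.

The idea is as follows. Only the over-threshold intervals that contain no other such interval matter. These can be divided into blocks of $O(\log T)$ intervals, in such a way that a bounded number of bits pass between neighbouring blocks. We store the response of each block to every possible input, and combine the responses in a balanced tree. A change that propagates across the whole series is then accounted for without being traced. The constant in our bound grows exponentially in $w$, so the theorem concerns worst-case complexity, and we make no claim about practical running times.

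\appendix
\section{Proofs}

\subsection{Some useful lemmas}

\subsubsection{Contrasts and a multiscale norm}

For a vector $v$ and an interval $J$, let $\|v\|_{2,J}$ and $\|v\|_{\infty,J}$ be the usual norms of its restriction to $J$, and put
\[
\|v\|_{*,J}=\max_{K\subseteq J}|K|^{-1/2}\Big|\sum_{t\in K}v_t\Big|,\qquad\omega(J)=\|Y-p_J\|_{*,J},
\]
where $K$ ranges over intervals. We use three standard facts about $p\in\Pc$ and intervals $K\subseteq K'$:
\begin{align}
&\|p\|_{\infty,K'}\le C(|K'|/|K|)^{d-1}\|p\|_{\infty,K}\quad\text{if }|K|>\deg p,\label{Eq:P1}\\
&\|p\|_{*,K}\le\|p\|_{2,K}\le|K|^{1/2}\|p\|_{\infty,K}\le C\|p\|_{*,K},\label{Eq:P2}\\
&\Big|\sum_{t\in K}v_tp(t)\Big|\le C\|v\|_{*,K}\|p\|_{2,K}.\label{Eq:P3}
\end{align}
The first is Lagrange interpolation at equally spaced nodes. Averaging the interpolation bound over shifts of the nodes gives $|K|\|p\|_{\infty,K}\le C\sum_K|p|$. Since $p$ changes sign fewer than $d$ times, \eqref{Eq:P2} follows. Finally, \eqref{Eq:P3} follows from summation by parts and \eqref{Eq:P2}, because the total variation of $p$ on $K$ is at most $2d\|p\|_{\infty,K}$.

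\begin{Lemma}\label{Lem:contrast}
Let $J$ be an interval.
\begin{enumerate}
\item[(a)] For every $p\in\Pc$, both $c(J)$ and $\omega(J)$ are at most $C\|Y-p\|_{*,J}$. In particular, $J$ is $C\omega(J)$-quiet.
\item[(b)] If $A$ is a shorter side of $b$ in $J$, then $\Cc_J^b(Y)\le C\|Y-p_J\|_{*,A}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A non-zero contrast equals $\langle Y-p,g\rangle$ for a unit vector $g\in V_J^b$ orthogonal to $\Pc$. Applying \eqref{Eq:P3} on each side of $b$ bounds $c(J)$. Similarly, \eqref{Eq:P3} gives $\|p_J-p\|_{2,J}\le C\|Y-p\|_{*,J}$, which bounds $\omega(J)$. For the last assertion of (a), apply the first with $p=p_J$ on every subinterval.

For (b), let $B$ be the other side. Let $g$ agree with $g_A\in\Pc$ on $A$ and with $g_B\in\Pc$ on $B$, where we may take $\deg g_B<|B|$. Then $\|g_B\|_{2,A}\le C$ by \eqref{Eq:P1} and \eqref{Eq:P2}. As $Y-p_J$ is orthogonal to $g_B$ on $J$, the contrast equals $\sum_A(Y-p_J)(g_A-g_B)$. Now apply \eqref{Eq:P3}.
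\end{proof}

The next lemma is a dyadic chaining argument of the usual kind.

\begin{Lemma}\label{Lem:rich}
If $c(I)\le\lambda$ for all $I\in\Dc$ contained in $J$, then $\omega(J)\le C\lambda$.
\end{Lemma}

\begin{proof}
By scaling, take $\lambda=1$. Let $n_0$ be the smallest power of two with $n_0\ge4d+2$. Call two members $I,I'\subseteq J$ of $\Dc$ \emph{linked} if both have length at least $n_0$ and $Z=I\cap I'$ covers at least half of each. We first show that in this case
\begin{equation}\label{Eq:link}
\|p_I-p_{I'}\|_{\infty,Z}\le C|Z|^{-1/2}.
\end{equation}
Write $Z=(z,z+|Z|]$ and $h=\lfloor|Z|/(2d+1)\rfloor\ge1$. The B-spline
\[
\beta(t)=\frac{h^{1-d}}{(d-1)!}\sum_{j=0}^d(-1)^j\binom dj(t-z-jh)_+^{d-1}
\]
is non-negative, vanishes outside $(z,z+dh]$, and sums to $h$ over the integers. For $i=1,\ldots,d$, the shift $\beta(\cdot-ih)$ is supported in $Z$, and its knots cut both $I$ and $I'$. Each $h^{1-d}(t-b)_+^{d-1}$ occurring in it has norm at most $C\sqrt h$ on $I$ and on $I'$. As $c(I),c(I')\le1$, the inner products of $\beta(\cdot-ih)$ with $Y-p_I$ and with $Y-p_{I'}$ are at most $C\sqrt h$ in absolute value.

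Let $r=p_I-p_{I'}$. The polynomial $\tilde r(x)=h^{-1}\sum_t\beta(t)r(t+xh)$ is thus bounded by $Ch^{-1/2}$ at $x=1,\ldots,d$, and hence so are its coefficients. In the monomial basis, the map from $r(z+xh)$ to $\tilde r(x)$ is triangular, with unit diagonal and bounded entries. Its inverse is bounded, and \eqref{Eq:link} follows.

On an interval of length $d+1$, the maximal contrast is a fixed positive multiple of the absolute $d$th difference of $Y$. Hence
\begin{equation}\label{Eq:small}
\text{on each subinterval of $J$ of length at most $2n_0$, $Y$ is uniformly within $C$ of an element of $\Pc$.}
\end{equation}
Call $(i2^k,(i+1)2^k]$ \emph{dyadic} if $2^k\ge n_0$. If $J$ contains no dyadic interval, then $|J|<2n_0$, and \eqref{Eq:small} and Lemma~\ref{Lem:contrast}(a) finish the proof. Otherwise, let $Q^*$ be a longest dyadic interval in $J$, and put $p=p_{Q^*}$.

A dyadic interval in $J$ of length $n<|Q^*|$ is contained in, or adjacent to, one of length $2n$ in $J$. One of length $|Q^*|$ equals $Q^*$ or is adjacent to it. Two adjacent dyadic intervals of length $n$ are both linked to the member of $\Dc$ of length $n$ centred at their common endpoint. So any dyadic $Q\subseteq J$ is joined to $Q^*$ by a chain with at most three links at each length $n\ge|Q|$, and these links lie within distance $Cn$ of $Q$. By \eqref{Eq:link} and \eqref{Eq:P1}, summing a geometric series,
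\[
\|p_Q-p\|_{\infty,Q}\le C|Q|^{-1/2},\qquad\text{so}\qquad\Big|\sum_Q(Y-p)\Big|=\Big|\sum_Q(p_Q-p)\Big|\le C|Q|^{1/2}.
\]
Each $t\in J$ is within distance $n_0$ of a dyadic $Q\subseteq J$ of length $n_0$. The first of these bounds, with \eqref{Eq:small} and \eqref{Eq:P1}, gives $|Y_t-p(t)|\le C$. Every interval $K\subseteq J$ is a disjoint union of at most two dyadic intervals of each length and fewer than $2n_0$ single points. Hence $\|Y-p\|_{*,J}\le C$, and Lemma~\ref{Lem:contrast}(a) applies.
\end{proof}

At the end of the scan, every member of $\Fc$ with $c(I)>\zeta$ is cut by a detection. For rich $\Fc$, Lemmas~\ref{Lem:contrast} and~\ref{Lem:rich} therefore show that
\begin{equation}\label{Eq:lower}
\Tc(\zeta)\text{ is a $C\zeta$-quiet segmentation, so that }\nu(C\zeta)\le\hat q(\zeta).
\end{equation}
For the family of all intervals, this holds with $C=1$.

\subsubsection{The geometry of the accepted intervals}

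An accepted interval $I=(s,e]$ is \emph{left-handed} if $b_I-s\le e-b_I$. In that case we write $A_I=(s,b_I]$. Right-handed intervals are defined symmetrically. Everything proved below for left-handed intervals holds for right-handed ones, with left and right interchanged.

\begin{Lemma}\label{Lem:accepted}
Run NOT with threshold $\zeta$.
\begin{enumerate}
\item[(a)] If $I$ is accepted and $I'\in\Fc$ is a proper subset of $I$, then $c(I')\le\zeta$.
\item[(b)] If $\Fc$ is rich, $I$ is accepted and $|I|\ge d+2$, then $\omega(I)\le C\zeta$ and $c(I)\le C\zeta$.
\item[(c)] The sides $A_I$ of the left-handed intervals are pairwise disjoint.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The interval $I'$ is scanned before $I$. If $c(I')>\zeta$, then after its turn it is cut by an accepted split. That split also cuts $I$.

(b) Let $I^-=(s,e-1]$ and $I^+=(s+1,e]$. By (a) and Lemma~\ref{Lem:rich}, $\omega(I^\pm)\le C\zeta$. Thus $|p_{I^-}-p_{I^+}|\le C\zeta$ on $I^-\cap I^+$, which has at least $d$ points. By \eqref{Eq:P1} the same holds at $e$, so $|Y_e-p_{I^-}(e)|\le C\zeta$. It follows that $\|Y-p_{I^-}\|_{*,I}\le C\zeta$, and Lemma~\ref{Lem:contrast}(a) applies.

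(c) Let $I=(s,e]$ be accepted before $I'=(s',e']$, with splits $b$ and $b'$. If $A_I$ meets $A_{I'}$, then $s'<b$ and $s<b'$. Since $b$ does not cut $I'$, we have $e'\le b$. Then $|I'|\le2(e'-b')<2(b-s)\le|I|$, which contradicts the order of the scan.
\end{proof}

\begin{Lemma}\label{Lem:groups}
Let $\Fc$ be rich, let $\lambda\le\zeta$, and let $S$ be a $\lambda$-quiet segmentation. After discarding at most $C|S|$ of the left-handed intervals, we can divide the rest into at most $2|S|$ groups, and assign pairwise disjoint $\lambda$-quiet intervals $H$ to the groups, so that every member $I$ of a group satisfies
\begin{equation}\label{Eq:group}
A_I\subseteq H,\qquad|I|\ge|H|,\qquad\|p_I-p_H\|_{\infty,A_I}\le C\zeta|H|^{-1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
Every accepted interval has $c(I)>\lambda$, and so is cut by a point of $S$. Discard those of length at most $d+1$, of which there are at most $C|S|$. Discard also those for which a point of $S$ cuts $A_I$. By Lemma~\ref{Lem:accepted}(c), there are at most $|S|$ of these.

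Each remaining $A_I$ lies in a segment of $S$ whose right endpoint $\tau\in S$ cuts $I$. Fix $\tau$, and list the corresponding intervals as $I_j=(s_j,e_j]$, $j=1,\ldots,m$, with splits $b_1<\cdots<b_m$. For $i<j$ we have $s_i<b_j\le\tau<e_i$. Thus $b_j$ cuts $I_i$, and $I_i$ was accepted first. Consequently
\[
|I_m|\ge\cdots\ge|I_1|>h:=b_m-s_1.
\]
Form two groups, according to whether or not $s_j<s_1+h/2$. For each non-empty group, let $H$ be the smallest interval containing its sides $A_{I_j}$. These intervals are disjoint and $\lambda$-quiet, and $|H|\le h$.

Let $I_i$ be the first member of a group and $I_j$ any member. Then $H\subseteq I_i$. Also, $Z=I_i\cap I_j=(s_j,e_i]$ contains $A_{I_j}$ and has length $|I_i|-(s_j-s_i)\ge h/2$. By Lemmas~\ref{Lem:rich} and~\ref{Lem:accepted}(b),
\[
\|p_{I_j}-p_{I_i}\|_{*,Z}\le\omega(I_j)+\omega(I_i)\le C\zeta,\qquad
\|p_{I_i}-p_H\|_{*,H}\le\omega(I_i)+\omega(H)\le C\zeta.
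\]
Now \eqref{Eq:P2} gives \eqref{Eq:group}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:exact}}

The optimality of the split will show that each detection is close to a point of $S$, relative to the sides of its own interval. The order of the scan will then show that this point cannot be used twice.

\begin{proof}
Take $\zeta=1$. Let $S$ be $\lambda$-quiet, where $\lambda$ is a small absolute constant, and put $\eta=(12\lambda)^{2/3}\le1/2$. For an accepted $I=(s,e]$ with split $b$ and sides $L,R$, write
\[
a=\min(|L|,|R|),\qquad\Delta=|\Ym_R-\Ym_L|,\qquad\mu=(\Ym_L+\Ym_R)/2.
\]
By \eqref{Eq:cusum}, $\Delta\sqrt{a/2}\le c(I)\le\Delta\sqrt a$. In particular, $\Delta\sqrt a>1$.

\subsubsection*{Step One.}
For an integer $1\le u\le a$, let $U=(b-u,b]$ and $V=(b,b+u]$. Suppose that $\Ym_L<\Ym_R$; otherwise change the sign of $Y$. We claim that
\begin{equation}\label{Eq:exchange}
\Ym_U\le\mu-\frac{\Delta u}{16a},\qquad\Ym_V\ge\mu+\frac{\Delta u}{16a}.
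\end{equation}
The first inequality is clear if $U=L$. Otherwise, moving the split to $b-u$ cannot reduce the residual sum of squares. By the transfer formula familiar from $k$-means clustering, this means that
\[
\frac{u|L|}{|L|-u}(\Ym_U-\Ym_L)^2\le\frac{u|R|}{|R|+u}(\Ym_U-\Ym_R)^2.
\]
Now
\[
\frac{(|L|-u)|R|}{|L|(|R|+u)}\le\frac a{a+u}\le1-\frac u{2a}.
\]
With $x=\Ym_U-\mu$, we obtain $(x+\Delta/2)^2\le(1-\frac u{2a})(x-\Delta/2)^2$, that is,
\[
2x\Delta\le-\frac u{2a}(x-\Delta/2)^2.
\]
Thus $x\le0$, so $(x-\Delta/2)^2\ge\Delta^2/4$, and the first inequality follows. The second is symmetric.

\subsubsection*{Step Two.}
Let $u$ be the smaller of $a$ and the distance from $b$ to $S\cup\{0,T\}$. If $u\ge1$, then $U\cup V$ is $\lambda$-quiet, and \eqref{Eq:exchange} gives
\[
\lambda\ge\sqrt{u/2}\,|\Ym_V-\Ym_U|\ge\sqrt{u/2}\,\frac{\Delta u}{8a}\ge\frac{(u/a)^{3/2}}{12}.
\]
So $u\le\eta a<a$ in all cases. Every point $\tau$ of $S\cup\{0,T\}$ nearest to $b$ therefore satisfies
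\begin{equation}\label{Eq:near}
|b-\tau|=u\le\eta a.
\end{equation}
In particular, $\tau$ cuts $I$, and so belongs to $S$. If $u\ge1$, then $\mu$ lies between $\Ym_U$ and $\Ym_V$, so $|\Ym_U-\mu|\le\lambda\sqrt{2/u}$. By Lemma~\ref{Lem:rich},
\begin{equation}\label{Eq:flat}
\|Y-\mu\|_{*,U}\le\omega(U)+\sqrt2\lambda\le C\lambda,
\end{equation}
and the same bound holds on $V$.

\subsubsection*{Step Three.}
Suppose that $\tau$ is also nearest to the split $b'$ of an interval $I'=(s',e']$ accepted after $I$. Then $\tau$ cuts $I'$ and $b$ does not, so $\tau\ne b$. By symmetry, assume that $\tau<b$. Then $\tau<e'\le b$ and $U=(\tau,b]$. Also $a\ge2u\ge2$, so $|I'|\ge|I|\ge4$, and Lemma~\ref{Lem:accepted}(b) applies to both intervals.

Let $R'=(b',e']$ and $r=|R'|$. Applying \eqref{Eq:near} to $I'$ gives $|b'-\tau|\le\eta r$. Hence $r\le u+\eta r$, and
\[
r\le2\eta a\le|I'|/2.
\]
Since $e'<e$ and $|I'|\ge|I|$, we have $s'<s$. Thus $Z=I\cap I'=(s,e']$ has length at least $a-u\ge a/2$. Therefore
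\[
|\Ym_{I'}-\mu|\le|\Ym_{I'}-\Ym_Z|+|\Ym_Z-\Ym_I|+\frac\Delta2
\le\frac{\omega(I')+\omega(I)+c(I)/2}{\sqrt{a/2}}\le\frac C{\sqrt a}.
\]
The part of $R'$ outside $U$ is an interval of at most $\eta r$ points. Using \eqref{Eq:flat} on $R'\cap U$ and the bound on $\omega(I')$ on the remaining part,
\[
\Big|\sum_{R'}(Y-\Ym_{I'})\Big|\le C\lambda\sqrt r+\frac{Cr}{\sqrt a}+C\sqrt{\eta r}\le C(\lambda+\sqrt\eta)\sqrt r.
\]
As $r\le|I'|/2$, \eqref{Eq:cusum} yields $c(I')\le C(\lambda+\sqrt\eta)$. For a sufficiently small absolute $\lambda$, this contradicts $c(I')>1$.

The detections are thus matched to distinct points of $S$. This proves the upper bound in \eqref{Eq:exact}, and the lower bound is \eqref{Eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:sharp}}

\begin{proof}
We prove the two parts in turn.

\subsubsection*{Part I. The upper bound}
Take $\zeta=1$, and apply Lemma~\ref{Lem:groups} with $|S|=\nu(\lambda)$. Fix a group, put $h=|H|$, and subtract a constant from $Y$ so that $\Ym_H=0$. By Lemma~\ref{Lem:rich}, $\|Y\|_{*,H}\le C$. For a member $I$, write $A=A_I$ and $a=|A|$. From $c(I)>1$, \eqref{Eq:cusum} and \eqref{Eq:group},
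\begin{equation}\label{Eq:height}
\sqrt a\,|\Ym_A|\ge\sqrt{1-a/h}-\sqrt a\,|\Ym_I|\ge1-B\sqrt{a/h},
\end{equation}
where $B$ is an absolute constant.

We first show that the sum over the group satisfies
\begin{equation}\label{Eq:roots}
\sum_I|A_I|^{1/2}\le C\sqrt h.
\end{equation}
By a change of sign, it suffices to treat the members with $\Ym_A\ge0$. For such a member, let $G$ be the gap between $A$ and the side of the next such member, or between $A$ and the right end of $H$ if there is none. Put $n=|G|$. If $n\ge1$, then, since $H$ is $1$-quiet,
\[
\Ym_G\ge\Ym_A-\sqrt{\frac1a+\frac1n}\ge\Ym_A-\frac1{\sqrt a}-\frac{\sqrt a}{2n}\ge-\frac B{\sqrt h}-\frac{\sqrt a}{2n}.
\]
With \eqref{Eq:height}, this gives
\[
\sum_{A\cup G}Y\ge\frac{\sqrt a}2-\frac{B(a+n)}{\sqrt h},
\]
which also holds when $n=0$. The sets $A\cup G$ partition a subinterval of $H$, over which the sum of $Y$ is at most $C\sqrt h$. Adding the inequalities proves \eqref{Eq:roots}.

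Next we bound $a$ from below. Extend $A$ to one of the two ends of $H$, so as to obtain an interval $H'$ of length at least $h/2$. By \eqref{Eq:cusum}, $\sqrt a\,|\Ym_A-\Ym_{H'}|\le\lambda$. Also $|\Ym_{H'}|\le C/\sqrt h$. Comparison with \eqref{Eq:height} gives $1-\lambda\le C\sqrt{a/h}$.

Together with $a\ge1$ and \eqref{Eq:roots}, this shows that the group has at most $C\min\{(1-\lambda)^{-1},\sqrt h\}$ members. There are at most $2\nu(\lambda)$ groups, and their intervals $H$ are disjoint, so $\sum_H\sqrt{|H|}\le\sqrt{2T\nu(\lambda)}$. Adding the discarded intervals and the right-handed ones proves (a).

\subsubsection*{Part II. The construction}
Put $P=100m$, $\delta=1/P$, $N=8mP$ and $k_j=N+j$. For $j=m,m-1,\ldots,1$, define
\[
D_j=m-j+\sum_{i>j}y_i,\qquad y_j=\sqrt{1+1/k_j}-\delta+D_j/k_j.
\]
By downward induction, $0\le D_j\le2(m-j)$ and
\[
1-\delta<y_j\le1-\delta+2m/N=1-3\delta/4.
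\]
Let $Y_{jP}=y_j$ for $1\le j\le m$. Let $Y_t=0$ for all other $t\le mP$, and $Y_t=-\delta$ for $t>mP$.

Up to an additive constant, $Y$ is the sum of the non-negative vector $X$ of spikes and of $\delta\mathbf 1_{(0,mP]}$. The latter has norm $0.1$. A contrast of $X$ is at most the larger of the two values of $|K|^{-1/2}\sum_KX$, where $K$ is a side. If $K$ contains at most one spike and is not just that spike, this value is at most $2^{-1/2}$. If $K$ contains $i\ge2$ spikes, it is at most $i/\sqrt{(i-1)P}\le\sqrt{2m/P}<2^{-1/2}$. So a contrast of $Y$ is below $0.9$ unless one side is a single spike. If one side is a single spike and the interval lies in $(0,mP]$, the contrast is at most $1-3\delta/4$.

It follows that an interval with $c(I)>1-\delta/2$ has the form $(jP-1,jP+k]$ with $k>(m-j)P$, and that its split is $jP$. The contrast there is
\[
g_j(k)=\sqrt{\frac k{k+1}}\Big(y_j+\delta-\frac{D_j}k\Big).
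\]
This is strictly increasing in $k$ on the stated range, and $g_j(k_j)=1$.

At threshold $1$, the shortest over-threshold interval starting at the $j$th spike has $k=k_j+1$. It lies in $(0,T]$ because $T\ge1000m^2$. These $m$ intervals are scanned in the order $j=1,\ldots,m$, and none is cut by the split of an earlier one. Hence $\hat q(1)=m$.

At threshold $1-\delta/2$, we have $g_m(P)>(1+\delta)^{-1/2}>1-\delta/2$, whereas $j<m$ requires $k>P$. The first accepted split is therefore $mP$. It cuts every over-threshold interval, so $\hat q(1-\delta/2)=1$. This proves (b).

Finally, for the family of all intervals, $\nu(\lambda)\le\hat q(\lambda)$, so (a) gives the upper bound in \eqref{Eq:sharp}. For the lower bound, use (b) with $m=\lfloor\min\{\sqrt{T/1000},1/(200\epsilon)\}\rfloor$. If this is zero, it suffices to note that a single large jump gives the ratio one.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:poly}}

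\begin{proof}
The lower bound is \eqref{Eq:lower}. For the upper bound, apply Lemma~\ref{Lem:groups} with $|S|=\nu(\lambda)$. By Lemma~\ref{Lem:contrast}(b), Lemma~\ref{Lem:rich} and \eqref{Eq:group}, each member of a group satisfies
\[
\zeta<c(I)\le C\omega(H)+C|A_I|^{1/2}\|p_I-p_H\|_{\infty,A_I}\le C_1\lambda+C_1\zeta\sqrt{|A_I|/|H|},
\]
where $C_1\ge1$ depends only on $d$. With $\lambda=\zeta/(2C_1)$, we get $|A_I|\ge|H|/(4C_1^2)$. The sides $A_I$ are disjoint subsets of $H$, so each group has at most $4C_1^2$ members. The right-handed intervals are counted in the same way.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop:kink}}

\begin{proof}
Let $n$ be a large power of two, $T=32n$ and $Y_t=(|t-16n|-n)_+$. Use the coordinate $(t-16n)/n$, so that the kinks are at $\pm1$, and measure contrasts in units of $n^{3/2}$. Let $\Fc$ consist of $\Dc$ and the two windows $(-16,-1/8]$ and $(1/8,16]$. Take $\zeta=0.4$.

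On a window $[0,\ell]$, the residuals of $(\cdot-x)_+$ and $(\cdot-y)_+$ from their best linear fits have inner product
\[
G(x,y)=\frac{x^2(\ell-y)^2(3y\ell-x\ell-2xy)}{6\ell^3},\qquad x\le y.
\]
The rescaled discrete inner products are Riemann sums converging to these. If a window contains exactly one kink, at distance $x$ from its left end, then its maximal contrast is attained at the kink and tends to $G(x,x)^{1/2}$. The limit is at most $24^{-1/2}$ for windows of length at most $2$. It equals $3/8$ for $(-4,0]$ and $(0,4]$, and it exceeds $0.43$ for the two added windows.

The only other member of $\Dc$ of length at most $4$ that contains a kink is $(-2,2]$. Its squared contrast at $z$ tends to
\[
\frac{(8-3z^2)^2}{3(4-z^2)^3}\quad\text{if }|z|\le1,\qquad
\frac{(4-y)(4y-7)^2}{3y^3}\quad\text{if }y=2+|z|\in[3,4].
\]
The convergence is uniform, since Lemma~\ref{Lem:contrast}(b) makes the contrasts near the ends uniformly small. The second expression is decreasing in $y$, and $(4-z^2)^3-(8-3z^2)^2=z^4(3-z^2)$. So the limit has its unique maximum $1/3$ at $z=0$.

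For large $n$, the window $(-2,2]$ is therefore accepted first, with a split in $(-1/8,1/8)$. Each of the two added windows is over the threshold, and must be cut by a further detection. Hence $\hat q(\zeta)\ge3$.
\end{proof}

\subsection{Proof of Corollary~\ref{Cor:stat}}

\begin{proof}
The true change-points form a $\Lambda$-quiet segmentation, so $\nu(\lambda)\le q$ for all $\lambda\ge\Lambda$. Theorems~\ref{Thm:exact}--\ref{Thm:poly} now give everything except the localisation claim. For that, let $r=\lfloor C\zeta^2/\Delta_j^2\rfloor+1$. The only true change-point that cuts $(\tau_j-r,\tau_j+r]$ is $\tau_j$. The contrast of this interval is at least $|\Delta_j|\sqrt{r/2}-\Lambda\ge(\sqrt{C/2}-1)\zeta$. For large $C$, \eqref{Eq:lower} shows that it is cut by a detection, which lies within distance $r-1$ of $\tau_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop:domino}}

\begin{proof}
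Let $T=2n$, choose $1\le\alpha_0<\cdots<\alpha_{n-1}\le1.1$, and put $Y_t=\sum_{i:\,2i+1<t}\alpha_i$. Intervals of length two have contrast below $0.8$. On $I_i=(2i,2i+4]$, the three contrasts, from left to right, are
\[
\frac{\sqrt3}2\Big(\alpha_i+\frac{\alpha_{i+1}}3\Big),\qquad\frac{\alpha_i+\alpha_{i+1}}2,\qquad\frac{\sqrt3}2\Big(\alpha_{i+1}+\frac{\alpha_i}3\Big).
\]
The last is the largest. Thus $c(I_i)>1$ is strictly increasing in $i$, and the split $2i+3$ cuts $I_{i+1}$ but not $I_{i+2}$.

At the threshold $\zeta_i=c(I_{i-1})$, $1\le i\le n-2$, the scan first accepts $I_i,I_{i+2},\ldots$. Any longer member of $\Dc$ that remains uncut lies in $(0,2i+3]$. The detections from $2i+3$ onwards are therefore exactly $2i+3,2i+7,\ldots$. At $\zeta_{i+1}$, those from $2i+5$ onwards are exactly $2i+5,2i+9,\ldots$. The two sets differ in at least $n-i-2$ points. Summing over $i$ proves the claim.
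\end{proof}

\subsection{Proof of Theorem~\ref{Thm:alg}}

\begin{proof}
Constants in this proof may depend on $w$. The members of one class have total length at most $wT$. Hence $|\Fc|=O(T)$, and the total length of all members is $O(T\log T)$. The contrasts on an interval can be computed in time linear in its length \citep{BCF}. So we can compute all $c(I)$ and $b_I$, and sort $\Fc$ both by contrast and in scan order, in time $O(T\log T)$.

\subsubsection*{Step One. Reduction to minimal intervals}
Lower the threshold, activating the intervals one at a time in decreasing order of $c(I)$. Let $\Ac$ be the set of active intervals that contain no other active interval. From now on, ``member'' means member of $\Ac$. By Lemma~\ref{Lem:accepted}(a), scanning $\Ac$ gives the same detections as scanning $\Fc$.

No member contains another, so left endpoints, midpoints and right endpoints all order $\Ac$ in the same way. Store $\Ac$ in this order, in a balanced search tree and a linked list. If a newly activated interval contains a member, ignore it. Otherwise, delete the members that contain it, which are consecutive, and then insert it. Each interval enters and leaves at most once. There are thus $O(T)$ single insertions and deletions, found in total time $O(T\log T)$. It remains to update the required quantities in time $O(\log T)$ after each of them.

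\subsubsection*{Step Two. Blocks}
Call a member \emph{light} if its midpoint cuts at most $3w$ members. The \emph{anchors} are $0$, $T$ and the midpoints of the light members. Consecutive anchors delimit \emph{blocks}. We need two facts.

\emph{(i) A run of consecutive members that are not light contains at most $2w$ members of each class.}

Suppose that it contains $2w+1$ members of class $k$. Let $J_-=(s_-,e_-]$, $J_0$ and $J_+=(s_+,e_+]$ be the first, middle and last of them. The midpoint of $J_0$ lies in $[e_-,s_+]$, since otherwise it would cut $w+1$ members of class $k$. Among the members with midpoint in $[e_-,s_+]$, choose $J^*$ of the largest class $k^*\ge k$. It belongs to the run.

Let $J$ be a member cut by the midpoint of $J^*$. Then $J$ lies strictly between $J_-$ and $J_+$ in the order. If its class were at least $k^*+2$, then $|J|/2>|J_\pm|$, so its midpoint would lie in $[e_-,s_+]$, contrary to the choice of $J^*$. On the other hand, $J$ is not a proper subset of $J^*$, so $|J|>|J^*|/2$. Its class is therefore $k^*-1$, $k^*$ or $k^*+1$. Hence $J^*$ is light, a contradiction.

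\emph{(ii) If no interval of $\Ac\cup\{J\}$ contains another, then at most $6w+1$ anchors cut $J$.}

Consider the light members to the right of $J$ whose midpoints cut $J$. They all end after $J$ does, so the last of these midpoints cuts all of them. There are thus at most $3w$ of them. The same holds on the left, and $J$ itself contributes at most one anchor.

For each member, store the number of members that its midpoint cuts. The other members overlapping $J$ are consecutive in the list, and each is cut by an endpoint of $J$, so there are $O(\log T)$ of them. When $J$ is inserted or deleted, the counts and anchors can therefore be updated in time $O(\log T)$. Only blocks that overlap $J$ are affected. By (ii), applied before and after the update, $O(1)$ consecutive blocks are replaced by $O(1)$ new ones.

\subsubsection*{Step Three. Tables}
A \emph{state} at an anchor $x$ assigns two bits $\ell_x(J)$ and $r_x(J)$ to each member $J$ cut by $x$. The intended meaning of $\ell_x(J)=1$ is that, when $J$ is scanned, it has already been cut by an accepted split $b\le x$. The bit $r_x(J)$ has the same meaning for $b>x$. The state \emph{declares $J$ accepted} if both bits are zero. There are at most $4^{3w}$ states. If $x$ does not cut $J$, we read both bits as zero in the formulae below.

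Let $x<y$ be anchors, not necessarily consecutive. Among the members $(s,e]$ with $s<y$ and $e>x$, call those cut by $x$ or $y$ \emph{boundary} members, and the others \emph{inner} members. Take states at $x$ and $y$ that make the same declaration for every member cut by both. The \emph{local scan} accepts the boundary members as declared, and the inner members by the NOT rule. Let $h_{xy}(J)=1$ if, in this scan, $J$ is cut by a previously accepted split in $(x,y]$, and let $h_{xy}(J)=0$ otherwise. The pair of states is \emph{consistent} if
\begin{equation}\label{Eq:consistent}
\begin{aligned}
\ell_y(J)&=\ell_x(J)\vee h_{xy}(J)&&\text{for all $J$ cut by }y,\\
r_x(J)&=r_y(J)\vee h_{xy}(J)&&\text{for all $J$ cut by }x.
\end{aligned}
\end{equation}

Let $x<y<z$ be anchors. We claim that states at $x$ and $z$ are consistent if and only if some state at $y$ is consistent with both, and that the local scan on $(x,z]$ is then the union of the two shorter scans.

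Suppose first that such a state at $y$ exists. The two scans share only the members cut by $y$, and agree on them. An inner member of $(x,z]$ that is cut by $y$ has $\ell_y=h_{xy}$ and $r_y=h_{yz}$. It is thus accepted exactly when no previously accepted split cuts it. The other inner members obey this rule within their own half. By induction along the scan order, the union is the local scan on $(x,z]$. Then $h_{xz}=h_{xy}\vee h_{yz}$, and \eqref{Eq:consistent} for $(x,z)$ follows by substitution.

Conversely, start from a consistent pair at $x$ and $z$. Write $h_{xz}=h_1\vee h_2$, according to whether the cutting split is in $(x,y]$ or in $(y,z]$. For members cut by $y$, set $\ell_y=\ell_x\vee h_1$ and $r_y=r_z\vee h_2$. Then $\ell_y\vee r_y=\ell_x\vee h_{xz}\vee r_z$, which vanishes exactly for the accepted ones. The two shorter scans are therefore restrictions of the long one, and both satisfy \eqref{Eq:consistent}. This proves the claim.

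The \emph{table} of $(x,y]$ lists the consistent pairs. For each pair, it records the number of accepted splits in $(x,y]$, the first and last of them, and the total cost of the segments between the first and the last. The cost is the residual sum of squares, or the negative maximised log-likelihood in (S4). In (S2), we record instead the minimal residual sum of squares as a quadratic function of the fitted values at the first and last splits.

Two adjacent records combine in $O(1)$ operations. There is at most one new segment, whose cost is obtained from cumulative sums of $t^j$, $t^jY_t$ and $Y_t^2$. In (S2), we also minimise a quadratic over at most two intermediate fitted values. By the claim, the table of $(x,z]$ can thus be computed from those of $(x,y]$ and $(y,z]$ in $O(1)$ operations.

\subsubsection*{Step Four. The table of one block}
By (i), a block has at most $2w$ inner members of each class. It also has at most $6w$ boundary members. We can put these $O(\log T)$ members in scan order in time $O(\log T)$, by bucketing them by class.

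For a given pair of states, keep a linked list, from left to right, of the inner members that are not yet cut. An inner member is accepted if it is still in the list at its turn. The members of the list cut by its split are consecutive and include the member itself, so we delete them by walking outwards from it. The total cost is $O(\log T)$. Each boundary member is handled by a direct pass through the block, which also checks \eqref{Eq:consistent}.

For a consistent pair, the accepted splits in the block are in the same left-to-right order as their members. Otherwise there would be two accepted members, each cut by the split of the other, which the NOT rule and \eqref{Eq:consistent} exclude. No further sorting is needed, and the table is obtained in time $O(\log T)$.

\subsubsection*{Step Five. Conclusion}
Keep the blocks as the leaves of a balanced binary tree, and store at each node the table of the union of its blocks. An update of $\Ac$ replaces $O(1)$ leaves, each at cost $O(\log T)$. Including rebalancing, it requires $O(\log T)$ other tables to be recomputed, each at cost $O(1)$.

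The anchors $0$ and $T$ cut nothing. The table at the root therefore has a single entry, and its local scan is NOT itself. Adding the two end segments gives the likelihood, and hence the sSIC, in $O(1)$ operations. We record these values once all intervals with the same contrast have been activated. The total time is $O(T\log T)$, and the memory is $O(T)$. One further scan at the best threshold, in time $O(T\log T)$, returns the selected change-points.
\end{proof}

\end{document}
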